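# The Weisfeiler–Leman Dimension of Conjunctive Queries with Negations and Disequalities Is Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weisfeiler–Leman (WL) dimension of a query is the least $k$ such that graphs indistinguishable by the $k$-dimensional WL-algorithm always have equally many answers. Göbel, Goldberg and Roth expressed the WL-dimension of conjunctive queries by a computable width measure. Their classification permits negations and disequalities, provided that these involve only free variables.

We prove that no such classification exists without this proviso. For conjunctive queries over undirected graphs with negations and disequalities on quantified variables, and for every fixed $k\ge16$, no algorithm separates dimension at most $16$ from dimension greater than $k$. Consequently, no computable width measure even identifies the classes of bounded dimension.

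For unions of such queries, undecidability begins at the original, two-dimensional algorithm. For every $k\ge2$, it is undecidable whether a graph class given by finitely many forbidden induced subgraphs is closed under $k$-WL-equivalence. Over labelled directed graphs, we also prove undecidability for $k=1$, that is, for colour refinement.

The main obstacle is that forbidden substructures cannot force any element to exist, so they cannot force a grid. We obtain the grid from WL-equivalence itself. In our construction, every structure that fools the two-dimensional algorithm contains a linear equation over cyclic groups of odd order, and repeated doubling inside its solution set traces out a periodic tiling.

## 1 Introduction

The $k$-dimensional Weisfeiler–Leman algorithm is a standard yardstick for the expressive power of methods that process graphs. The following statements about two graphs are equivalent, and we abbreviate them by $G\cong_k G'$.

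- (I) The $k$-dimensional WL-algorithm does not distinguish $G$ from $G'$.
- (II) The graphs satisfy the same sentences of $C^{k+1}$, first-order logic with counting quantifiers and $k+1$ variables [7, 16].
- (III) Every graph of treewidth at most $k$ has equally many homomorphisms to $G$ and to $G'$ [10, 11].

The same hierarchy governs the distinguishing power of graph neural networks (GNNs) and their higher-order versions [20]. One would therefore like to read off from a query which level of the hierarchy it needs.

For many queries this is possible. For a finite linear combination of homomorphism counts, the level is the largest treewidth that occurs [18, 21]. This covers counting subgraphs and induced subgraphs; see also [8]. Göbel, Goldberg and Roth [13] added existential quantifiers. They proved that the level for a connected conjunctive query with a free variable is its *semantic extension width*. Through linear combinations, they also treated unions, as well as negations and disequalities over the *free* variables.

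Many basic queries need negations and disequalities over *quantified* variables. Examples are "is $x$ on an induced $5$-cycle?" and "does the graph contain one of these induced subgraphs?". We ask whether the WL-dimension of such queries is also described by a width measure.

### 1.1 Existential Queries

An *existential query* is a formula built from relational atoms, negated relational atoms and disequalities $x\neq y$ by means of $\wedge$, $\vee$ and $\exists$. It is *conjunctive* if it does not use $\vee$. Thus, in this paper, conjunctive queries may contain negations and disequalities anywhere. A conjunctive query is *connected* if its unnegated relational atoms connect all of its variables.

We write $\mathrm{Ans}(\varphi,G)$ for the set of satisfying assignments to the free variables of $\varphi$. A sentence has one answer if it is true and none otherwise. A query is *$k$-WL-invariant* if $G\cong_kG'$ implies $|\mathrm{Ans}(\varphi,G)|=|\mathrm{Ans}(\varphi,G')|$. Its *WL-dimension* is the least such $k\geq 1$, which exists by (II).

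For a finite set $\mathcal F$ of graphs, a graph is *$\mathcal F$-free* if none of its induced subgraphs is isomorphic to a member of $\mathcal F$. These properties are exactly the negations of existential sentences.

### 1.2 Our Contributions

Our main result gives a negative answer.

**Theorem 1.** *Fix $k\ge16$. The following problem is undecidable. The input is a connected conjunctive query over undirected graphs, with negations and disequalities and with one free variable, whose WL-dimension is promised to be at most $16$ or greater than $k$. The task is to decide which.*

The size of the gap excludes even a qualitative classification.

**Corollary 2.** *There is no computable function $w$ from conjunctive queries with negations and disequalities to $\mathbb N$ such that each class of these queries has bounded WL-dimension if and only if $w$ is bounded on it.*

**Forbidden induced subgraphs.** If disjunctions are allowed, then $16$ can be lowered to $2$.

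**Theorem 3.** *Fix $k\ge2$. Given a finite set $\mathcal F$ of undirected graphs, it is undecidable whether $\mathcal F$-freeness is $k$-WL-invariant. This holds even under the promise that its WL-dimension is at most $2$ or greater than $k$.*

So the dimension needed to *count* induced copies of members of $\mathcal F$ is computable [18, 21], whereas the dimension needed to *detect* one is not.

**Colour refinement and GNNs.** The level $k=1$ is the one associated with message passing. We treat it for knowledge graphs, meaning directed graphs with vertex and edge labels, where $\cong_1$ is defined by (II).

**Theorem 4.** *It is undecidable whether an existential sentence over knowledge graphs, with one vertex label and seven edge labels, is $1$-WL-invariant.*

Over knowledge graphs, invariance is therefore undecidable at every level. The same then holds for the question of whether an existential query is determined by a class of GNNs whose distinguishing power equals one of these levels.

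**Counterexamples and syntax.** Lower bounds on the dimension are usually proved by exhibiting two graphs. Upper bounds are usually proved by rewriting the query into a suitable form. Neither method can be made complete in an effective way.

**Corollary 5.** *Fix $k\ge2$ and consider existential sentences over undirected graphs.*

1. *No computable function of $\varphi$ bounds the size of a smallest pair $G\cong_kG'$ on which $\varphi$ disagrees, when such a pair exists.*
2. *No recursively enumerable set of $k$-WL-invariant existential sentences contains an equivalent of every $k$-WL-invariant existential sentence.*

### 1.3 Discussion and Outlook

For arbitrary first-order sentences, undecidability of invariance follows quickly from Trakhtenbrot's theorem. Bova and Chen [4] showed that minimising the number of variables is undecidable for positive sentences with both quantifiers, and decidable for existential positive sentences. For existential sentences, satisfiability and equivalence are decidable by inspecting small structures, so a reduction from those problems is unavailable.

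Arvind, Fuhlbrück, Köbler and Verbitsky [1] studied the WL-invariance of detecting a single, not necessarily induced, subgraph, and they classified the case $k=1$. The complexity of computing the dimension has been studied for quantifier-free unions of conjunctive queries [12] and for individual graphs [19]. Both of those problems are decidable. Braunfeld [5] used tilings to prove that a different property of hereditary classes, joint embedding, is undecidable.

Several of our ingredients are known. The lower bound uses the construction of Cai, Fürer and Immerman [7] over $\mathbb Z_p$, with the analysis of [2, 9]. The upper bound uses the circular structure of locally transitive tournaments [6] and the passage from local to global consistency through a Helly property [17]. Simulating disjunctions by selector elements is folklore. The new steps are to extract a tiling from an *arbitrary* counterexample to invariance, and to remove disjunctions without losing invariance on unintended structures.

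Our proofs use both negations and disequalities. They leave open the case of disequalities alone, which contains the problem of [1], and the case $k=1$ on unlabelled graphs. We have not optimised the constant $16$.

### 1.4 Organisation of the Paper

Section 2 collects the tools. Section 3 builds a sentence from a tile system and bounds its dimension from above when there is no periodic tiling. Section 4 bounds the dimension from below when there is one. Section 5 converts the sentence into a single conjunctive query over graphs. Section 6 treats colour refinement and is independent of Sections 3–5. Section 7 completes the proofs.

## 2 Preliminaries

Graphs are finite, undirected and simple, and $[r]=\{1,\dots,r\}$. A *structure* is a finite, possibly empty, relational structure with binary relations. A vertex label $P$ is stored on the diagonal, and $P(x)$ abbreviates $P(x,x)$.

### 2.1 WL-Equivalence and Types

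For structures, $\mathbf A\cong_k\mathbf A'$ means that they satisfy the same sentences of $C^{k+1}$. The *$C^m$-type* of an element or a pair is the set of $C^m$-formulas that it satisfies. We use the following standard facts [15, 16, 22].

- **(F1)** Given two structures, each $C^m$-type realised in one of them is defined in both by a single $C^m$-formula. If $\mathbf A\cong_k\mathbf A'$, they realise the same $C^{k+1}$-types.
- **(F2)** Compositions of $C^3$-definable binary relations are $C^3$-definable. Suppose that fixed $C^3$-formulas define, in every structure, a subset and binary relations on it. Then passing to the defined structure preserves $\cong_k$ for all $k\geq2$.
- **(F3)** We have $\mathbf A\cong_k\mathbf A'$ if and only if Duplicator wins the bijective game with $k+1$ pairs of pebbles. In each round, Spoiler lifts a pair, Duplicator chooses a bijection $h$ between the universes, and Spoiler places the pair on some $a$ and $h(a)$. Duplicator wins if the pebbles always describe a partial isomorphism.
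- **(F4)** Call a partition *equitable* if the class of $x$ determines the atomic type of $x$ and also, for each class $Y$, how many $y\in Y$ give $(x,y)$ each atomic type. Two structures are $1$-WL-equivalent if they have equitable partitions for which these data and the class sizes agree.

### 2.2 Tilings, Primes and Havens

A *tile system* $\mathcal T=(T,H_1,H_2)$ consists of a finite set $T$ and relations $H_1,H_2\subseteq T^2$. A *periodic tiling* is a map $\tau:\mathbb Z_N^2\to T$, for some $N\geq1$, such that for all $i,j$,
$$(\tau(i,j),\tau(i+1,j))\in H_1\quad\text{and}\quad(\tau(i,j),\tau(i,j+1))\in H_2 .$$
The period $N$ can be replaced by any of its multiples.

**Theorem 6** (Gurevich and Koryakov [14])**.** *It is undecidable whether a tile system has a periodic tiling.*

**Theorem 7** (Bang [3])**.** *For every $N>6$ there is an odd prime $p$ such that $2$ has multiplicative order $N$ modulo $p$.*

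**Theorem 8** (Seymour and Thomas [23])**.** *Let $B$ be a graph of treewidth greater than $k$. One can assign to each set $S$ of at most $k+1$ vertices the vertex set $\beta(S)$ of a component of $B-S$, so that $S'\subseteq S$ implies $\beta(S)\subseteq\beta(S')$.*

## 3 Upper Bound on the WL-Dimension

### 3.1 The Sentence $\Phi$

Fix a tile system $\mathcal T$ and a connected $3$-regular graph $B$. For each vertex $v$ of $B$, fix an order $e_1,e_2,e_3$ of its incident edges. The vertex $v$ will be clear whenever we use this notation.

The signature has vertex labels $P_v$ and $P_e$ for the vertices and edges of $B$. It also has binary relations $I$, $\to$, and $T_s$ for $s\in T$.

An element $t$ *represents* $(x_1,x_2,x_3)$ *at $v$* if $P_v(t)$ holds and, for $i=1,2,3$, both $P_{e_i}(x_i)$ and $I(t,x_i)$ hold. Let $D_v$ be the set of triples represented at $v$. Define
$$\mathsf{Sol}\;=\;\exists (x_e)_{e\in E(B)}\ \exists (t_v)_{v\in V(B)}\ \bigwedge_{v\in V(B)}\big(t_v\text{ represents }(x_{e_1},x_{e_2},x_{e_3})\text{ at }v\big).$$
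This sentence has no negations or disequalities. It says that the ternary constraints $D_v$ have a common solution.

A tournament is *locally transitive* if no in-neighbourhood and no out-neighbourhood contains a directed triangle. Equivalently, each of these neighbourhoods is linearly ordered by the arcs.

**Definition 9.** A structure is *admissible* if the following conditions hold for all $e\in E(B)$ and $v\in V(B)$.

- **(A1)** The relation $\to$ is a locally transitive tournament on $P_e$.
- **(A2)** At $v$, each element represents at most one triple, and each triple has at most one representative.

In the remaining conditions we identify the triples in $D_v$ with their representatives. A pair $(t,t')$ *carries* the tile $s$ if $T_s(t,t')$ holds.

- **(A3)** If $t,t'\in D_v$ differ in both the first and the second coordinate, then $(t,t')$ carries a tile.
- **(A4)** Suppose that $D_v$ contains the triples
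$$t=(a,y,z),\quad (b,y,z'),\quad (b,y',z),\quad (c,y',z'),\quad t_1=(b,y'',z_1),\quad t_2=(c,y'',z_2),$$
which need not be distinct. If $(t,t_1)$ carries $s$ and $(t,t_2)$ carries $s'$, then $(s,s')\in H_1$.
- **(A5)** Condition (A4) holds with the first two coordinates interchanged and with $H_2$ in place of $H_1$.

If $D_v$ is the solution set of an equation $\pm x\pm y\pm z=\text{const}$, then the first four triples in (A4) force $c-a=2(b-a)$. So doubling a difference in the first coordinate corresponds to a horizontal step in a tiling.

Inadmissibility is expressed by a finite disjunction of conjunctive sentences, one for each way of violating a condition. Each of them has at most $16$ variables. The largest come from (A4) and (A5), with six representatives and ten coordinates. Let $\Phi$ be the disjunction of these sentences and $\mathsf{Sol}$. Thus $\Phi$ fails exactly in the admissible structures that have no solution.

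The goal of this section is the following statement.

**Proposition 10.** *If $\mathcal T$ has no periodic tiling, then $\Phi$ is $2$-WL-invariant.*

In the rest of the section, "type" and "definable" refer to $C^3$.

### 3.2 Admissibility Is Invariant

**Lemma 11.** *If $\mathbf A$ is admissible and $\mathbf A\cong_2\mathbf A'$, then $\mathbf A'$ is admissible.*

*Proof.* Being a tournament on $P_e$ is expressible with two variables. In such a tournament, let
$$\mathrm{pos}(x,y)=\begin{cases}0&\text{if }x=y,\\ 1+|\{w\in P_e: x\to w\to y\}|&\text{if }x\to y,\\ -1-|\{w\in P_e: y\to w\to x\}|&\text{if }y\to x.\end{cases}$$
For each integer $j$, the relation $\mathrm{pos}(x,y)=j$ is definable. A tournament is transitive if and only if its vertices have pairwise different in-degrees, or equivalently pairwise different out-degrees. So local transitivity says that $\mathrm{pos}(x,\cdot)$ is injective for every $x$. Hence (A1) passes to $\mathbf A'$.

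The first half of (A2) says that an element of $P_v$ with an $I$-successor in each $P_{e_i}$ has exactly one in each. This is a $C^2$-sentence. Given the first half, agreement of two representatives in a coordinate is definable, so the second half is a $C^3$-sentence. Hence (A2) passes to $\mathbf A'$.

Now fix $v$. If $D_v$ is empty in $\mathbf A'$, then (A3)–(A5) are vacuous there. Otherwise choose a representative $t'$ in $\mathbf A'$ and a representative $t$ of the same type in $\mathbf A$.

The *address* of $(y_1,y_2,y_3)\in D_v$ relative to $t=(x_1,x_2,x_3)$ is $(\mathrm{pos}(x_i,y_i))_{i\in[3]}$. Two triples agree in a coordinate if and only if their addresses do. By (F2), having a given address relative to $t$ is a definable binary relation. The type of $t$ therefore records which addresses occur, and which tiles are carried by the pair of triples at any two given addresses.

Matching equal addresses relative to $t$ and $t'$ gives a bijection between the two sets $D_v$. It preserves tiles and agreement in each coordinate, in both directions. Conditions (A3)–(A5) depend only on this information. ∎

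### 3.3 Type Classes Are Cyclic Groups

**Lemma 12.** *Let $\mathbf A$ be admissible, and let $X\subseteq P_e$ be the nonempty set of all elements of some type. Then $m=|X|$ is odd, and $X$ can be identified with $\mathbb Z_m$ so that the map $x\mapsto x+1$ is definable.*

*Proof.* The set $X$ is definable by (F1), and it induces a locally transitive tournament. All of its elements have the same out-degree $d$ within $X$, so $m=2d+1$. The case $m=1$ is trivial, so let $d\geq1$.

For $x\in X$, list its out-neighbours in $X$ as $y_1,\dots,y_d$, with $y_i\to y_j$ for $i<j$. Put $\sigma(x)=y_1$. This is the unique $y\in X$ with $x\to y$ for which no $w\in X$ satisfies $x\to w\to y$. So $\sigma$ is definable.

We claim that $\sigma(y_i)=y_{i+1}$ for $i<d$. Otherwise some $w\in X$ satisfies $y_i\to w\to y_{i+1}$. This $w$ is neither $x$ nor one of the $y_j$, so $w\to x$. Then $x\to y_i\to w\to x$ is a directed triangle in the in-neighbourhood of $y_{i+1}$, contrary to (A1). It follows that $y_i=\sigma^i(x)$ for all $i\le d$.

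Some element of $X$ has a preimage under $\sigma$, so every element has one, and $\sigma$ is a permutation. Any two elements are joined by an arc and therefore lie on the same cycle of $\sigma$. Hence $\sigma$ is a single cycle. ∎

### 3.4 A Solution or a Tiling

The next lemma is the key step.

**Lemma 13.** *Let $\mathbf A$ be admissible, let $\mathbf A\cong_2\mathbf A'$, and suppose that $\mathbf A'\models\mathsf{Sol}$. Then $\mathbf A\models\mathsf{Sol}$ or $\mathcal T$ has a periodic tiling.*

*Proof.* Let $(x'_e)$ and $(t'_v)$ witness $\mathsf{Sol}$ in $\mathbf A'$. In $\mathbf A$, define the following sets, all nonempty by (F1).

- $X_e$ consists of the elements with the type of $x'_e$.
- $R_{ef}\subseteq X_e\times X_f$ consists of the pairs with the type of $(x'_e,x'_f)$. We allow $e=f$.
- $Q_v\subseteq D_v$ consists of the representatives with the type of $t'_v$.

An element of $Q_v$ has an $I$-successor in each $X_{e_i}$. So (A2) gives $Q_v\subseteq X_{e_1}\times X_{e_2}\times X_{e_3}$. Using Lemma 12, we identify each $X_e$ with a cyclic group of odd order $m_e$.

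**Claim 1.** *Each $R_{ef}$ and each $Q_v$ is a coset of a subgroup.*

By (F2), each translation of each $X_e$ is definable. Fix a vector $\delta$. The condition $r+\delta\in R_{ef}$ is then a definable property of the pair $r$. So it holds for all $r\in R_{ef}$ or for none.

Likewise, $u=t+\delta$ is a definable relation between members $t,u$ of $Q_v$, since it is an intersection of three compositions of definable relations. So $t+\delta\in Q_v$ holds for all $t\in Q_v$ or for none.

Both sets are therefore closed under $(r_1,r_2,r_3)\mapsto r_1+r_2-r_3$. This proves the claim.

**Claim 2.** *There are elements $a_e\in X_e$ such that $(a_e,a_f)\in R_{ef}$ for all $e,f\in E(B)$.*

Choose the elements one at a time, the first arbitrarily. Let $g$ be the next edge. For each earlier edge $e$, put
$$Y_e=\{c\in X_g:(a_e,c)\in R_{eg}\}.$$
For earlier edges $e$ and $f$, the pair $(a_e,a_f)$ has the type of $(x'_e,x'_f)$. The existence of $x'_g$ therefore implies $Y_e\cap Y_f\neq\emptyset$.

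By Claim 1, each $Y_e$ is a residue class modulo a divisor of $m_g$. By the Chinese remainder theorem for arbitrary moduli, finitely many pairwise intersecting residue classes have a common element. Take it as $a_g$. This proves the claim.

Translate the identification of each $X_e$ so that $a_e=0$. If $(0,0,0)\in Q_v$ for every $v$, then $\mathbf A\models\mathsf{Sol}$. So fix $v$ with $(0,0,0)\notin Q_v$.

**Claim 3.** *The system $\mathcal T$ has a periodic tiling.*

Any two of $x'_{e_1},x'_{e_2},x'_{e_3}$ have a common $I$-predecessor of the type of $t'_v$. By Claim 2, the same holds for any two of $a_{e_1},a_{e_2},a_{e_3}$. Thus $Q_v$ contains triples
$$(\alpha_1,0,0),\qquad(0,\alpha_2,0),\qquad(0,0,\alpha_3),$$
and the $\alpha_i$ are nonzero by the choice of $v$. Being a coset, $Q_v$ contains
$$t(i,j)=\big(i\alpha_1,\ j\alpha_2,\ (1-i-j)\alpha_3\big)\qquad\text{for all }i,j\in\mathbb Z.$$

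The groups have odd order, so $2^i\alpha_1\neq0$ and $2^j\alpha_2\ne0$ for all $i,j\ge0$. By (A3), the pair $\big(t(0,0),t(2^i,2^j)\big)$ carries a tile. Let $\tau(i,j)$ be the first such tile in a fixed order of $T$.

Put $n=2^i$. The six triples
$$t(0,0),\quad t(n,0),\quad t(n,-n),\quad t(2n,-n),\quad t(n,2^j),\quad t(2n,2^j)$$
have the form required in (A4), with
$$(a,b,c)=(0,n\alpha_1,2n\alpha_1),\qquad (y,y',y'')=(0,-n\alpha_2,2^j\alpha_2),\qquad (z,z')=(\alpha_3,(1-n)\alpha_3).$$
Hence $(\tau(i,j),\tau(i+1,j))\in H_1$. Symmetrically, (A5) gives $(\tau(i,j),\tau(i,j+1))\in H_2$.

Finally, choose $N\geq1$ with $2^N\equiv1\pmod{m_{e_1}m_{e_2}m_{e_3}}$. Then $\tau$ has period $N$ in both arguments. ∎

*Proof of Proposition 10.* Suppose that $\mathbf A\not\models\Phi$ and $\mathbf A\cong_2\mathbf A'$. Then $\mathbf A'$ is admissible by Lemma 11, and $\mathbf A'\not\models\mathsf{Sol}$ by Lemma 13. So $\mathbf A'\not\models\Phi$. ∎

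## 4 Lower Bound on the WL-Dimension

**Proposition 14.** *Suppose that $\mathcal T$ has a periodic tiling and that $B$ has treewidth greater than $k$. Then there are structures $\mathbf A_0\cong_k\mathbf A_1$ with $\mathbf A_0\models\mathsf{Sol}$ and $\mathbf A_1\not\models\Phi$.*

### 4.1 Tiled CFI Structures

Let $\tau:\mathbb Z_N^2\to T$ be a periodic tiling with $N>6$, and take $p$ from Theorem 7. Doubling splits $\mathbb Z_p\setminus\{0\}$ into cycles of length $N$. So there is a map $\lambda:\mathbb Z_p\setminus\{0\}\to\mathbb Z_N$ with $\lambda(2d)=\lambda(d)+1$.

Orient $B$. Let $\varepsilon(v,e)=1$ if $e$ leaves $v$, and $\varepsilon(v,e)=-1$ if $e$ enters $v$. For a function $\gamma:V(B)\to\mathbb Z_p$, the structure $\chi(\gamma)$ consists of the following disjoint *fibres*.

- For each edge $e$, the fibre $P_e$ is a copy of $\mathbb Z_p$.
- For each vertex $v$, the fibre $P_v$ consists of the triples $(x_1,x_2,x_3)\in\mathbb Z_p^3$ with $\sum_i\varepsilon(v,e_i)x_i=\gamma(v)$.

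The relations are as follows.

- $I$ joins $(x_1,x_2,x_3)\in P_v$ to $x_i\in P_{e_i}$, for $i=1,2,3$.
- Within $P_e$, we have $x\to y$ if $y-x\in\{1,\dots,(p-1)/2\}$.
- If $t,t'\in P_v$ and $t'-t=(d_1,d_2,d_3)$ with $d_1,d_2\ne0$, then $(t,t')$ carries exactly the tile $\tau(\lambda(d_1),\lambda(d_2))$. No other pair carries a tile.

**Lemma 15.** *The structure $\chi(\gamma)$ is admissible.*

*Proof.* The out-neighbours $x+1,\dots,x+(p-1)/2$ of $x$ are linearly ordered by $\to$, and so are its in-neighbours. This gives (A1). Conditions (A2) and (A3) are immediate.

For (A4), add the equations of the first and fourth triples and subtract those of the second and third. This gives $a-2b+c=0$. So if $t_1-t$ begins with $(d_1,d_2)$, then $t_2-t$ begins with $(2d_1,d_2)$. If tiles are carried, they are $\tau(\lambda(d_1),\lambda(d_2))$ and $\tau(\lambda(d_1)+1,\lambda(d_2))$, which form a pair in $H_1$. Condition (A5) is symmetric. ∎

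### 4.2 Proving the Lower Bound

*Proof of Proposition 14.* Write $\mathbf 1_u$ for the indicator function of a vertex $u$. Fix $u$, and let $\mathbf A_0=\chi(0)$ and $\mathbf A_1=\chi(\mathbf 1_u)$.

The zero assignment witnesses $\mathsf{Sol}$ in $\mathbf A_0$. A solution in $\mathbf A_1$ would give $0=1$ on adding all vertex equations. So $\mathbf A_1\not\models\Phi$ by Lemma 15. It remains to give a strategy for Duplicator.

For $f:E(B)\to\mathbb Z_p$, put $\partial f(v)=\sum_i\varepsilon(v,e_i)f(e_i)$. The *shift by $f$* adds $f(e)$ on $P_e$ and adds $(f(e_1),f(e_2),f(e_3))$ on $P_v$. Shifts preserve incidence and differences. Hence, if $\partial f=\mathbf 1_u-\mathbf 1_w$, the shift by $f$ is an isomorphism from $\mathbf A_0-P_w$ to $\mathbf A_1-P_w$.

The *location* of the fibre $P_v$ is $v$, and the location of $P_e$ is the tail of $e$. Let $S$ be the set of locations of the pebbled fibres. Duplicator maintains a vertex $w\in\beta(S)$, with $\beta$ from Theorem 8, and a function $f$ with $\partial f=\mathbf 1_u-\mathbf 1_w$ whose shift agrees with the pebbles. Since $w\notin S$, the pebbles then describe a partial isomorphism. Initially $w=u$ and $f=0$.

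After a pair is lifted, the remaining locations form a set $S'\subseteq S$ with $|S'|\le k$, and $w\in\beta(S')$. Duplicator defines her bijection one fibre at a time.

For a fibre with location $v$, she picks $w'\in\beta(S'\cup\{v\})\subseteq\beta(S')$ and a path from $w$ to $w'$ inside $\beta(S')$. Sending one unit along this path gives a function $g$ with $\partial g=\mathbf 1_w-\mathbf 1_{w'}$. On this fibre she uses the shift by $f+g$. It maps onto the corresponding fibre of $\mathbf A_1$ because $w'\neq v$.

The function $g$ vanishes on all edges incident with $S'$. So the shift by $f+g$ still agrees with the remaining pebbles. Whichever fibre Spoiler chooses, its pair $(w',f+g)$ restores the invariant. ∎

## 5 Reduction to a Single Query over Graphs

From now on, $B$ has treewidth greater than $k$, where $k\geq2$.

### 5.1 Covered Structures

For each relation symbol $R$, including the vertex labels, add a symbol $\overline R$. Call a structure *covered* if, for every $R$, each ordered pair of elements lies in $R\cup\overline R$. The two relations may overlap. Call a query *positive* if it has no negated relational atoms. Disequalities remain allowed.

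Obtain $\Psi$ from $\Phi$ by replacing each $\neg R(x,y)$ with $\overline R(x,y)$, and by adding the disjunct $\exists x\exists y\,(R(x,y)\wedge\overline R(x,y))$ for each $R$. Then
$$\Psi=\mathsf{Sol}\vee\theta_1\vee\dots\vee\theta_r,$$
where each $\theta_j$ is a positive conjunctive sentence with at most $16$ variables.

**Lemma 16.**

1. *If $\mathcal T$ has no periodic tiling, then $\Psi$ is $2$-WL-invariant on covered structures.*
2. *Otherwise, there are covered structures $\mathbf A_0\cong_k\mathbf A_1$ with $\mathbf A_0\models\mathsf{Sol}$ and $\mathbf A_1\not\models\Psi$.*

*Proof.* A covered structure falsifies $\Psi$ if and only if each $\overline R$ is the complement of $R$ and the structure falsifies $\Phi$. The first condition is expressible in $C^2$. So part 1 follows from Proposition 10. For part 2, expand the structures of Proposition 14 by the complements of their relations. ∎

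### 5.2 Removing the Disjunctions

We need a conjunctive query that is invariant on *all* covered structures, including those in which the auxiliary relations are interpreted in unintended ways. We therefore make the query demand its own fallback witnesses.

**Lemma 17.** *One can compute a positive conjunctive query $q(z)$, over a larger signature, whose unbarred atoms connect all its variables and which has the following properties.*

1. *If $\mathcal T$ has no periodic tiling, then $q$ is $16$-WL-invariant on covered structures.*
2. *Otherwise, there are two $k$-WL-equivalent covered structures such that $q$ has an answer in exactly one of them.*

*Proof.* Add the symbols $W,C_0,\dots,C_r$ and their barred versions. The *world* of an element $u$ is the structure, in the old signature, induced on $\{x:W(u,x)\}$. For a sentence $\theta$, let $\theta^u$ be its relativisation to this world. If $\theta$ is positive and conjunctive, so is $\theta^u$.

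Let $\mathsf{Loop}$ say that some element $x$ satisfies $I(x,x)$ and has all the labels $P_v$ and $P_e$. This sentence implies $\mathsf{Sol}$. For $J\subseteq[r]$, define
$$\begin{aligned}
\mathsf{Pass}_J(s)&=\bigwedge_{j\in J}\exists u\,\big(C_j(s,u)\wedge\theta_j^u\big),\\
\mathsf{Exit}(w,z)&=\bigwedge_{i\in[r]}\exists s\,\big(C_i(s,w)\wedge\mathsf{Pass}_{[r]\setminus\{i\}}(s)\wedge C_0(s,z)\big),\\
q(z)&=\exists s\,\exists w\,\big(\mathsf{Pass}_{[r]}(s)\wedge C_0(s,w)\wedge\mathsf{Sol}^w\wedge\mathsf{Loop}^z\wedge\mathsf{Exit}(w,z)\wedge\mathsf{Exit}(z,z)\big).
\end{aligned}$$
The atoms with symbols $W$ and $C_j$ connect all variables.

*Part 1.* Let $q'$ result from $q$ by replacing $\mathsf{Sol}^w$ with $\Psi^w$. We claim that $q$ and $q'$ are equivalent. Clearly $q$ implies $q'$.

Conversely, let $(s,w)$ witness $q'(z)$. If $\mathsf{Sol}^w$ holds, we are done. Otherwise some $\theta_i^w$ holds. Let $s'$ witness the $i$th conjunct of $\mathsf{Exit}(w,z)$. Then $\mathsf{Pass}_{[r]}(s')$ and $C_0(s',z)$ hold. Moreover, $\mathsf{Loop}^z$ gives $\mathsf{Sol}^z$, and $\mathsf{Exit}(z,z)$ holds. So $(s',z)$ witnesses $q(z)$.

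Now take two $16$-WL-equivalent covered structures. Their worlds are covered. Relativisation uses one extra variable, so elements with the same $C^4$-type have $2$-WL-equivalent worlds. By Lemma 16 and (F1), a single $C^4$-formula is equivalent to $\Psi^w$ in both structures.

Substitute this formula into $q'$. Every subformula of the result has at most $17$ free variables, so the result can be written in $C^{17}$. It therefore has equally many answers in both structures.

*Part 2.* Let $\mathbf L$ be the one-element structure whose only unbarred facts are those demanded by $\mathsf{Loop}$, with barred symbols interpreted as complements. It is admissible, so it satisfies no $\theta_j$. Let $\mathbf U$ have $16$ elements and all relations, barred or not, full. It satisfies every $\theta_j$.

Given a covered structure $\mathbf A$, form $\widehat{\mathbf A}$ from the disjoint union of $\mathbf A$, $\mathbf L$ and $\mathbf U$ by adding the following elements.

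- Elements $w_A,w_L,w_U$ whose worlds are the three parts.
- An element $s_0$ with $C_0(s_0,w_A)$, and with $C_j(s_0,w_U)$ for all $j\in[r]$.
- For $i\in[r]$ and $w\in\{w_A,w_L\}$, an element $s_{i,w}$ with $C_0(s_{i,w},w_L)$ and $C_i(s_{i,w},w)$, and with $C_j(s_{i,w},w_U)$ for $j\in[r]\setminus\{i\}$.

There are no further unbarred facts. Make the result covered by adding to each $\overline R$ all pairs outside $R$.

Take $\mathbf A_0$ and $\mathbf A_1$ from Lemma 16. Duplicator extends her bijections by the identity, so $\widehat{\mathbf A}_0\cong_k\widehat{\mathbf A}_1$. In $\widehat{\mathbf A}_0$, the pair $(s_0,w_A)$ witnesses $q(w_L)$.

In $\widehat{\mathbf A}_1$, neither $\mathbf A_1$ nor $\mathbf L$ satisfies any $\theta_i$. So only $s_0$ satisfies $\mathsf{Pass}_{[r]}$. Its only $C_0$-successor is $w_A$, whose world does not satisfy $\mathsf{Sol}$. Hence $q$ has no answer. ∎

### 5.3 Encoding Covered Structures by Graphs

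**Lemma 18.** *For each signature $R_1,\overline R_1,\dots,R_m,\overline R_m$, there is a map $\mathrm{enc}$ from covered structures to graphs, and a map $\mathrm{dec}$ from all graphs to covered structures, with the following properties.*

1. *$\mathrm{dec}(\mathrm{enc}(\mathbf A))$ is isomorphic to $\mathbf A$.*
2. *Both maps preserve $\cong_\ell$ for every $\ell\geq2$.*
3. *From a positive query $\psi$, one can compute an existential query $\psi^*$ over graphs with $\mathrm{Ans}(\psi^*,G)=\mathrm{Ans}(\psi,\mathrm{dec}(G))$ for all $G$. If $\psi$ is conjunctive and its unbarred atoms connect its variables, then $\psi^*$ is conjunctive and connected.*

*Proof.* We first define colours $c\in\{0,\dots,2m\}$ in an arbitrary graph. The *weight* of an edge is the number of common neighbours of its ends. Put $n_c=c+3$ and $n'_c=4m+4-c$. Let $M_c(x)$ say that there are $y$ and $z\neq x$ such that $xy$ is an edge of weight at least $n_c$ and $yz$ is an edge of weight at least $n'_c$. This is expressible both in $C^3$ and by a connected conjunctive query with disequalities.

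*Decoding.* The universe of $\mathrm{dec}(G)$ consists of the vertices that satisfy $M_0$ and have, for each $c\in[2m]$, a neighbour satisfying $M_c$. Define $R_i(x,y)$ by
$$\exists x'\,\exists y'\,\big(E(x,x')\wedge M_{2i-1}(x')\wedge E(y,y')\wedge M_{2i}(y')\wedge E(x',y')\big).$$
Define $\overline R_i(x,y)$ in the same way, with $\neg E(x',y')$ as the last conjunct.

The resulting structure is covered. All defining formulas are expressible in $C^3$, so $\mathrm{dec}$ preserves $\cong_\ell$ by (F2). Restricting the variables of $\psi$ to the defined universe and substituting the definitions gives part 3.

*Encoding.* For each element $a$, create a centre of colour $0$. For each $i\in[m]$, join this centre to a vertex $a_i^+$ of colour $2i-1$ and to two vertices $a_i^1,a_i^2$ of colour $2i$. For all elements $a,b$, possibly equal, add

- the edge $a_i^+b_i^1$ if $R_i(a,b)$ holds, and
- the edge $a_i^+b_i^2$ if $\overline R_i(a,b)$ fails.

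Every edge so far has weight at most $2$. Now attach a *marker* to each of these vertices. For a vertex $x$ of colour $c$, the marker consists of a path $xyz$ with $y,z$ new, together with $n_c$ new common neighbours of $x,y$ and $n'_c$ new common neighbours of $y,z$. The resulting uncoloured graph is $\mathrm{enc}(\mathbf A)$.

The edges of weight at least $3$ are exactly the edges $xy$ and $yz$ of the markers. Only the edges $yz$ have weight at least $2m+4$. So a witness for $M_c$ must be the path $xyz$ of a marker, in this order. If that marker belongs to colour $d$, then $n_d\ge n_c$ and $n'_d\geq n'_c$, which gives $d=c$. Thus $M_c$ holds exactly at the vertices of colour $c$.

The decoded universe is therefore the set of centres. The decoded $R_i$ holds when $R_i$ holds or $\overline R_i$ fails. The decoded $\overline R_i$ holds when $R_i$ fails or $\overline R_i$ holds. Since $\mathbf A$ is covered, these are the original relations. This proves part 1.

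Finally, the vertex set of $\mathrm{enc}(\mathbf A)$ has the form $A\times Q$, where $A$ is the universe of $\mathbf A$ and $Q$ is a fixed set. Adjacency of $(a,j)$ and $(b,j')$ depends only on $j$, $j'$ and the atomic type of $(a,b)$. Duplicator can therefore play $h\times\mathrm{id}_Q$ in place of $h$. So $\mathrm{enc}$ preserves $\cong_\ell$. ∎

## 6 Colour Refinement

Lemma 12 needs three variables, so for $k=1$ we use a different source of new elements. Suppose that the $n$ vertices of a clique are adjacent only to each other. Any vertex of the same type then has only $n-1$ neighbours, so it must miss a member of every set of size $n$. We use the missed vertices as successors in a grid.

**Proposition 19.** *From a tile system $\mathcal T$, one can compute an existential sentence, with one vertex label and seven edge labels, that is $1$-WL-invariant if and only if $\mathcal T$ has no periodic tiling.*

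*Proof.* Choose a prime $p\geq17$ with $p>|T|$, and regard $T$ as a subset of $\mathbb Z_p\setminus\{0\}$. The vertex label is $P$. The edge labels are $C$, $K$, $L$, $R$, $<$, $S_1$ and $S_2$.

Call a structure *trivial* if $|P|<p$ or if all its elements lie in $P$. Call it *legal* if it is trivial, or if $|P|=p$ and $P$ has an enumeration $(c_i)_{i\in\mathbb Z_p}$ satisfying (B1)–(B5) below.

- **(B1)** On $P$, the relation $C$ consists of the pairs $(c_i,c_{i+1})$. Every element outside $P$ has exactly one $K$-successor and exactly one $L$-successor in $P$.

If these successors are $c_i$ and $c_j$, respectively, we say that the element has *kind* $i$ and *tile* $j-i$. Let $M_i$ be the set of elements of kind $i$, and put $M=M_9\cup\dots\cup M_{p-1}$.

- **(B2)** For $x\in M_0$ and $y\notin P$, we have $R(x,y)$ if and only if $y\in M_0\setminus\{x\}$.
- **(B3)** We have $M_1\times M_2\subseteq R\cup S_1$ and $M_3\times M_5\subseteq R\cup S_2$. All $S_1$- and $S_2$-successors of elements of $M$ lie in $M$.
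- **(B4)** The relation $<$ is a strict linear order on each of $M_9,\dots,M_{p-1}$.
- **(B5)** On $M$, the relations $S_1$ and $S_2$ are partial functions that commute wherever both composites are defined. All tiles on $M$ lie in $T$, and the tiles at the ends of an $S_j$-arc in $M$ form a pair in $H_j$.

Once the $p$ members of $P$ have been named by variables, each condition is universal. There are only finitely many enumerations, so being illegal is expressed by an existential sentence. This is the required sentence. In the rest of the proof, types are $C^2$-types.

**Suppose that there is no periodic tiling.** Let $\mathbf A$ be legal and let $\mathbf A'\cong_1\mathbf A$. Triviality is invariant, so assume that $\mathbf A$ is not trivial.

We first show that the $c_i$ have pairwise different types. If $c_i$ and $c_j$ have the same type, then so do $c_{i+1}$ and $c_{j+1}$. Since $p$ is prime, one coincidence would make all $p$ types equal. Assume that this happens.

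Let $X$ be the type class of an element outside $P$. Every $c_i$ has the same number $n\geq1$ of $K$-predecessors in $X$, so $|X\cap M_i|=n$ for all $i$. By (B2), the elements of $X\cap M_0$ have exactly $n-1$ successors under $R$ in $X$. Hence all elements of $X$ do.

An element of $X\cap M_1$ thus misses an element of $X\cap M_2$ under $R$. By (B3), it has an $S_1$-successor in $X$, and so every element of $X$ has one. The same argument applies to $S_2$.

Consequently, $S_1$ and $S_2$ are commuting total functions on the finite nonempty set $X\cap M$. Choose $N\geq1$ such that $S_1^N$ and $S_2^N$ are idempotent there. Any $x$ in the image of $S_1^NS_2^N$ is fixed by both. The tiles of the elements $S_1^iS_2^j(x)$ then form a periodic tiling, a contradiction.

So each $c_i$ is $C^2$-definable, and the same formulas enumerate $P$ in $\mathbf A'$. Kinds and tiles are then $C^2$-definable, and (B1)–(B3) become $C^2$-sentences. They hold in $\mathbf A'$.

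By (B4), each element of $M$ is $C^2$-definable through its kind and its number of predecessors within that kind. The same formulas define the elements of the corresponding set in $\mathbf A'$. Two variables suffice to state the atomic type of each pair of defined elements. The substructures on these two sets are therefore isomorphic, with kinds and tiles preserved. This transfers (B4) and (B5), so $\mathbf A'$ is legal.

**Suppose that $\tau:\mathbb Z_N^2\to T$ is a periodic tiling.** Put $n=N^2$ and fix a linear order $\prec$ on $\mathbb Z_N^2$. Let $\pi$ be the permutation
$$(0\ 1\ \cdots\ 8)\,(9\ 10\ \cdots\ p-1).$$
Its second cycle has even length $2g\geq8$.

The structure $\mathbf A$ consists of the $C$-cycle $P=\{c_i:i\in\mathbb Z_p\}$ and the elements $(i,a)\in\mathbb Z_p\times\mathbb Z_N^2$. The element $(i,a)$ has kind $i$ and tile $\tau(a)$. The remaining relations are as follows.

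- $S_1(i,a)=(\pi i,\,a+(1,0))$ and $S_2(i,a)=(\pi^2i,\,a+(0,1))$.
- For $i\ge9$, put $(i,a)<(i,b)$ if $a\prec b$, and $(i,a)<(\pi^3i,b)$ if $b\preceq a$. For $i\le8$, put $(i,a)<(\pi^3i,b)$ for all $a,b$.
- The relation $R$ is symmetric. It joins distinct elements of $M_0$. For $\{i,j\}\in\{\{1,2\},\{7,8\},\{3,5\},\{4,6\}\}$, it joins the pairs between $M_i$ and $M_j$ that are not joined by $S_1$ or $S_2$. For $i\geq9$, it joins $(i,a)$ and $(\pi^gi,b)$ whenever $a\ne b$.

Conditions (B1)–(B5) hold by construction. The offsets $0,\pm1,\pm2,\pm3$ are distinct modulo $9$, and these offsets together with $g$ are distinct modulo $2g$. Also, $\tau$ never takes the value $0$. Hence any two elements are joined by at most one label, and only $R$ occurs in both directions.

Every element outside $P$ has:

- in- and out-degree $1$ in each of $S_1$ and $S_2$;
- in- and out-degree $n$ in $<$;
- degree $n-1$ in $R$;
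- one $K$-successor and one $L$-successor.

Each $c_i$ has $n$ predecessors under $K$ and $n$ under $L$. So $P$ and its complement form an equitable partition.

Obtain $\mathbf A'$ by replacing the $C$-cycle with two directed cycles, of lengths $3$ and $p-3$. By (F4), $\mathbf A\cong_1\mathbf A'$. But $\mathbf A$ is legal and $\mathbf A'$ is not. ∎

## 7 Main Results and Consequences

For the given $k$, fix a connected $3$-regular graph $B$ of treewidth greater than $k$, such as a sufficiently large cubic expander. All our queries are computable from $\mathcal T$ and $B$.

*Proof of Theorem 1.* Apply Lemma 18 to the query $q$ of Lemma 17. The result $q^*$ is a connected conjunctive query over graphs with one free variable.

Suppose that $\mathcal T$ has no periodic tiling. If $G\cong_{16}G'$, then $\mathrm{dec}(G)\cong_{16}\mathrm{dec}(G')$, and both structures are covered. So $q^*$ has equally many answers in $G$ and $G'$, and its dimension is at most $16$.

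If $\mathcal T$ has a periodic tiling, encode the two structures from part 2 of Lemma 17. This gives two $k$-WL-equivalent graphs, exactly one of which has an answer. So the dimension exceeds $k$. Theorem 6 completes the proof. ∎

*Proof of Theorem 3.* Apply Lemma 18 to $\Psi$. By Lemma 16 and the preceding argument, $\Psi^*$ has dimension at most $2$ if there is no periodic tiling, and dimension greater than $k$ otherwise.

Let $\ell$ be the number of variables in a prenex form of $\Psi^*$. Let $\mathcal F$ consist of all graphs with at most $\ell$ vertices that satisfy $\Psi^*$, up to isomorphism. Since $\Psi^*$ is existential, a graph falsifies it if and only if it is $\mathcal F$-free. Now apply Theorem 6. ∎

*Proof of Theorem 4.* Combine Proposition 19 with Theorem 6. ∎

*Proof of Corollary 2.* Suppose that $w$ exists. It is bounded, say by $b$, on the class of all queries of dimension at most $16$. The class of all queries with $w\le b$ in turn has dimension at most some $k\geq16$. For this $k$, testing whether $w(\varphi)\le b$ solves the problem in Theorem 1, a contradiction. ∎

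*Proof of Corollary 5.* The relation $\cong_k$ is decidable. A computable bound as in part 1 would therefore decide invariance by exhaustive search, contrary to Theorem 3.

Equivalence of two existential sentences is decidable: it suffices to check the graphs whose size is at most the number of variables in their prenex forms. A set as in part 2 would thus make the invariant sentences recursively enumerable. The non-invariant sentences are recursively enumerable by searching for a counterexample. Invariance would again be decidable, contrary to Theorem 3. ∎
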